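# Limits of Multiple-Instance Learning by Thresholding the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio methods reduce multiple-instance learning to the choice of a threshold on an instance score. We determine how well this choice can be made from bag labels, assuming that instances are drawn independently, given their labels, from two unknown class distributions. Suppose bags have $k\ge144$ instances and positive bags contain on average at most $\mu$ positive ones, with $2\le\mu\le k/4$. For $k^5\le n\le e^{\sqrt{k\mu}}$ bags of each label, the minimax excess error over the best threshold is of order $(\mu/k)^2\min\{1,\mu/\log n\}$. It would be $O(n^{-1/2})$ if the witness rate were known. For all larger $n$ we determine the logarithm of the excess error up to constant factors.

For scores whose class means differ by a constant, we also determine the number of bags needed to estimate the witness rate, up to constants in the exponent. At small fixed accuracy, and under a regular tail constraint on the number of witnesses, this number is either polynomial in $k$ or $\exp(\Theta(k^{1/3}))$. An integral test decides which.

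## 1 Introduction

In Multiple Instance Learning (MIL), labels are attached to bags of instances [2]. A bag is positive when it contains a positive instance, called a witness. Li and Sminchisescu [1] proposed a convex program that estimates a likelihood ratio for each instance, after which instance classification needs only a threshold. In their synthetic experiments, a threshold chosen with access to the instance labels performed substantially better than the one learned from bags. They left the theory of threshold selection open. They also used the threshold to estimate the *witness rate*, the fraction of positive instances in positive bags, which Gehler and Chapelle [3] had supplied as a parameter.

Existing guarantees do not say how much of this gap can be closed. The reduction to one-sided noise [4] assumes that the label is a function of the instance. The bounds of [5], which are logarithmic in the bag size, concern bag classification. The instance risk has an unbiased estimator, but it requires the class prior [6]. If the instances are pooled, estimating that prior becomes mixture proportion estimation. This needs an additional assumption, such as irreducibility [7], a known bound on the posterior [8], or conditionally independent features [9].

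The closest technical work is on population recovery, where the probability of a binary string is estimated from corrupted strings of length $k$. Complex analysis was brought to this problem in [10]. For known bit-flip noise, accuracy $\delta$ costs $\exp(\Theta(k^{1/3}\log^{2/3}(1/\delta)))$ samples when $\log(1/\delta)=O(k)$, and sharp bounds are also known for erasures [11, 12]. We borrow from these papers the use of analytic continuation for upper bounds and of vanishing moments for lower bounds. In MIL, however, the roles are reversed: the probability of the all-zero label string is known to vanish, while the noise channel is unknown. Unknown noise was considered in [13], for distributions with small support.

In this paper we prove matching upper and lower bounds for witness rate estimation and for threshold selection, without any of the assumptions of [7, 8, 9]. The lower bounds apply to every algorithm, even one that knows the negative distribution and the optimal ranking. They come from a construction that imitates a bag without witnesses by a signed mixture of positive bags. The construction controls the tail of the number of witnesses and can keep the labels i.i.d. within each bag.

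## 2 Analytic Reformulation of the Multiple Instance Constraint

We observe $n$ positive and $n$ negative bags, all independent and of size $k$. Instances in negative bags are i.i.d. from $P_0$. A positive bag has a random nonzero label vector $y\in\{0,1\}^k$. Given $y$, its instances are independent with $x_i\sim P_{y_i}$. Both $P_0$ and $P_1$ are unknown, and they may overlap.

Let $N=\sum_i y_i$ have law $\gamma$ and generating function $G(z)=\mathbb E z^N$. The witness rate is $w=\mathbb EN/k$. We consider two classes of models.

- **Arbitrary labels**, $\mathcal A(k,\mu)$: all models with $\mathbb EN\le\mu$.
- **Bagwise i.i.d. labels**, $\mathcal I(k,\mu)$: models in $\mathcal A(k,\mu)$ where each positive bag draws its own rate $p$, and then draws i.i.d. Bernoulli$(p)$ labels conditioned on $N\ge1$. This is patterned on the per-bag assumption of [1].

A score $\phi:\mathcal X\to[0,1]$ is given, for example a rescaled likelihood ratio estimate trained on other data. Its *separation* $\Delta=\mathbb E_{P_1}\phi-\mathbb E_{P_0}\phi$ is unknown. Pair a positive bag with a negative one and put $u_i=\phi(x_i^+)-\phi(x_i^-)$. Conditioning on the labels gives

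$$F(s):=\mathbb E\prod_{i=1}^k(1-su_i)=G(1-s\Delta).\tag{1}$$

The MIL constraint is $G(0)=0$. Hence, when $\Delta>0$, the first positive root of $F$ is $1/\Delta$. Since $F'(0)=-kw\Delta$, the bag distributions determine $w$.

The difficulty lies in the stability of this root. Suppose each witness is relabeled as negative with probability $t$, and $P_1$ is moved away from $P_0$ to compensate. The only evidence against this alternative explanation is that a fraction $G(t)$ of the positive bags would be left without a witness. Our results measure how hard that evidence is to detect.

Throughout, logarithms are natural and $\asymp$ means equality up to constant factors.

## 3 Witness Rate Estimation

Fix $\Delta_0\in(0,1)$. For a class of models, let $n^*$ be the least $n$ for which some estimator achieves $|\hat w-w|\le\epsilon w$ with probability at least $2/3$, for every model in the class and every score with $\Delta\ge\Delta_0$.

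**Theorem 1** *For $0<\epsilon\le\epsilon_0(\Delta_0)$, with constants depending only on $\Delta_0$,*

$$\log n^*\asymp L+k^{1/3}L^{2/3},$$

*where*

*a) $L=\mu\log(1/\epsilon)$ for $\mathcal A(k,\mu)$ with $2\le\mu\le k$;*

*b) $L=\mu+\log(1/\epsilon)$ for $\mathcal I(k,\mu)$ with $2\le\mu\le k/2$.*

Proofs are in Section 5. As an example, take at most two witnesses per positive bag on average and a score with separation $0.99$. Estimating the witness rate to a small constant relative error still requires $\exp(\Omega(k^{1/3}))$ bags.

The obstruction comes from rare bags with many witnesses, so it is natural to ask which tail conditions remove it. For $\Omega:[0,\infty)\to[0,\infty)$ define

$$J(\Omega)=\int_1^\infty\Omega(x)\,x^{-3/2}\,dx.$$

**Theorem 2** *Let $\Omega$ be continuous, nondecreasing and unbounded, with $\Omega(e^u)$ convex in $u$. Consider the models with $\mathbb Ee^{\Omega(N)}\le K$. Fix $K\ge K_0(\Omega)$ and $0<\epsilon\le\epsilon_0(\Omega,\Delta_0)$, and let $k\to\infty$.*

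*a) If $J(\Omega)=\infty$, then $n^*\le k^{O(1)}$.*

*b) If $J(\Omega)<\infty$, then $n^*=\exp(\Theta(k^{1/3}))$, even for bagwise i.i.d. labels.*

*The constants may depend on $\Omega,K,\epsilon$ and $\Delta_0$.*

Thus a bound on $\mathbb Ee^{\sqrt N}$ gives polynomial sample complexity, while a bound on $\mathbb Ee^{N^{0.49}}$ gives the same order of $\log n^*$ as a bound on the mean. No intermediate growth occurs among these classes.

## 4 Instance Classification

A test instance is chosen uniformly from a new positive bag, so its law is $Q=(1-w)P_0+wP_1$. A classifier that predicts positive on a set $H$ has error

$$R(H)=w+2(1-w)P_0(H)-Q(H).\tag{2}$$

The threshold classifiers are the sets $\{\phi>c\}$ and $\{\phi\ge c\}$, $c\in\mathbb R$. The *regret* of a classifier is its error minus that of the best threshold.

Let $r^*$ be the infimum of the $r$ for which some rule has regret at most $r$ with probability at least $2/3$, for every model in $\mathcal A(k,\mu)$ and every score. No separation is assumed here.

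**Theorem 3** *Let $k\ge144$, $2\le\mu\le k/4$ and $n\ge k^5$. The following hold with absolute constants.*

*a) If $\log n\le\sqrt{k\mu}$, then*

$$r^*\asymp\Big(\frac\mu k\Big)^2\min\Big\{1,\frac\mu{\log n}\Big\}.$$

*The lower bound also holds for $\mathcal I(k,\mu)$, and it needs only $n\ge2$ in place of $n\ge k^5$.*

*b) With no upper restriction on $n$,*

$$\log\frac1{r^*}\asymp\log\frac k\mu+\Big(\frac{\log^2n}{k\mu}\Big)^{1/3}+\frac{\log n}k .$$

*Both lower bounds hold even if $P_0$ is known, the score is increasing in the true likelihood ratio, and the rule may output any classifier.*

If $w$ were known, minimizing the empirical version of (2) would give regret $O(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. For $\mu=2$, $n=k^{10}$ and large $k$, this is $O(k^{-5})$. Without knowledge of $w$, the optimum is of order $1/(k^2\log k)$. For $\mu=k/4$, the regret stays above an absolute constant up to $e^{k/2}$ bags.

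The low-noise condition used in [1] does not restore fast rates uniformly in $k$; see the remark in Section 5.4.

## 5 Proofs

We write $\gamma^t$ for the count law obtained by deleting each witness independently with probability $t$. Its generating function is $G(t+(1-t)z)$, so $\gamma^t(0)=G(t)$. The operation extends linearly to measures. The coefficient of $s^j$ in $F$ is denoted by $F_j$, and $c,C$ denote positive constants.

### 5.1 Stability of the Root

**Lemma 1** *Consider two models with $0<\Delta\le\tilde\Delta=D$, and put $t=1-\Delta/D$.*

*a) If $|F-\tilde F|\le\xi\le1$ on $[0,\theta]$, where $0<\theta\le1$, then $G(t)\le2\xi^{\theta D/\pi}$.*

*b) Let $\omega\ge0$ be nondecreasing with $\mathbb E\omega(N),\mathbb E\omega(\tilde N)\le K$. Suppose $U(i)=\sum_{j\le d}a_j\binom ij$ satisfies $|U(i)-\mathbf 1\{i=0\}|\le\tau\omega(i)$ for $i=0,\dots,k$. Then*

$$G(t)\le2K\tau+\sum_{j\le d}|a_j|D^{-j}|F_j-\tilde F_j|.$$

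*Proof.* Let $f(z)=G(t+(1-t)z)-\tilde G(z)$. Then $f(0)=G(t)$ and $f(1-sD)=F(s)-\tilde F(s)$.

a) We have $|f|\le2$ on the unit disk and $|f|\le\xi$ on $[1-x,1]$, where $x=\theta D$. The case $x=1$ is immediate. Otherwise put $y=x/(2-x)$. The map

$$z\mapsto\sqrt{\Big(\frac{1-z}{1+z}\Big)^2-y^2}$$

takes the disk slit along $[1-x,1)$ onto the right half-plane. It takes the slit to $[-iy,iy]$ and $0$ to $\sqrt{1-y^2}$. The harmonic measure of the slit at $0$ is therefore $\frac2\pi\arcsin y\ge x/\pi$. Subharmonicity of $\log|f/2|$ gives the claim.

b) Comparing coefficients gives

$$F_j-\tilde F_j=(-D)^j\Big(\mathbb E_{\gamma^t}\tbinom Nj-\mathbb E_{\tilde\gamma}\tbinom Nj\Big).$$

Deleting witnesses does not increase $\mathbb E\omega(N)$. Hence $\mathbb E_{\gamma^t}U-\mathbb E_{\tilde\gamma}U$ is within $2K\tau$ of $\gamma^t(0)-\tilde\gamma(0)=G(t)$. ∎

We combine the lemma with lower bounds on $G$ that hold throughout a class, so it will not matter which model has the smaller separation:

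$$G(t)\ge t^\mu\ \text{ on }\mathcal A(k,\mu),\qquad G(t)\ge t\,4^{-\mu}\ \text{ on }\mathcal I(k,\mu)\text{ if }\mu\le k/2.\tag{3}$$

The first is Jensen's inequality. For the second, a zero-truncated binomial with rate $p$ has $\Pr(N=1)\ge(1-p)^{k-1}$ and mean at least $kp$. Thus $\mathbb Ep\le\mu/k$, and Jensen's inequality gives $G(t)\ge t(1-\mu/k)^{k-1}\ge t4^{-\mu}$.

### 5.2 Indistinguishable Models

For a real or complex measure, $\|\cdot\|$ denotes the total mass of its absolute value. The next lemma uses a polynomial version of Ingham's product construction [14].

**Lemma 2** *Let $V\ge0$ be nondecreasing with $J(V)<\infty$. Let $1\le\ell\le d$ with $d$ an integer, and put $M=144d^2/\ell$. There is a finitely supported signed measure $\nu$ on $[4\ell,M]$ such that*

$$\int U\,d\nu=U(0)\ \text{ for all polynomials of degree at most }d,$$

$$\|\nu\|\le e^\ell,\qquad\int e^V\,d|\nu|\le C_Ve^\ell.$$

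*Proof.* For $\lambda=M\sin^2\vartheta$ put $K_m(\lambda)=\big(\sin m\vartheta/(m\sin\vartheta)\big)^2$. This is a polynomial in $\lambda$ of degree $m-1$. It satisfies $K_m(0)=1$ and $0\le K_m\le\min\{1,M/(m^2\lambda)\}$ on $[0,M]$.

Let $v_i=\lceil V(4^{i+1})\rceil$ and $m_i=\lceil20d\,2^{-i}\rceil$. Since $J(V)<\infty$, there is $i_0=i_0(V)$ with $\sum_{i\ge i_0}20v_i2^{-i}\le1$. Define

$$\psi=\prod_{i\ge i_0}K_{m_i}^{v_i}.$$

All but finitely many factors equal $1$, and $\deg\psi\le d$. If $i\ge i_0$ and $\lambda\in[4^i,4^{i+1})\cap[0,M]$, then $K_{m_i}(\lambda)\le144/400<1/e$, so $\psi(\lambda)\le e^{-V(\lambda)}$. Consequently $0\le\psi\le1$ and $\psi e^V\le C_V:=e^{V(4^{i_0})}$ on $[0,M]$.

Let $\lambda_0,\dots,\lambda_{2d}$ be the extremal points of the Chebyshev polynomial $T_{2d}$ transplanted to $[4\ell,M]$, with Lagrange basis $l_j$. The numbers $l_j(0)$ alternate in sign, so

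$$\sum_j|l_j(0)|=T_{2d}\Big(1+\frac{8\ell}{M-4\ell}\Big)\le T_{2d}\Big(1+\frac{\ell^2}{9d^2}\Big)\le e^\ell.$$

The last step uses $T_m(1+y)\le e^{m\sqrt{2y}}$. Let $\nu$ give mass $l_j(0)\psi(\lambda_j)$ to $\lambda_j$. Interpolating $U\psi$ proves the identity, and the bounds on $\psi$ prove the inequalities. ∎

For $p\in\mathbb C$ let $Q_p=P_0+p(P_1-P_0)$. In all models constructed below, witnesses occupy uniformly random positions.

**Lemma 3** *Let $\Omega\ge0$ be nondecreasing with $J(\Omega)<\infty$. There is $c_\Omega\in(0,1/4]$ with the following property. Let $\gamma$ be a law on $\{1,\dots,k\}$, let $0<t\le1/2$, and put $\delta=G(t)$. Let $\ell,d,M$ be as in Lemma 2, with $M\le k$ and $\delta e^\ell\le c_\Omega$. Then there are laws $\gamma_A,\gamma_B$ on $\{1,\dots,k\}$ such that:*

*a) Their witness rates satisfy $w_B=(1-t)w_A$ and $kw_A\ge\frac12\mathbb E_\gamma N$.*

*b) Both satisfy $\mathbb Ee^{\Omega(N)}\le\mathbb E_\gamma e^{\Omega(N)}+\frac12$. Both are bagwise i.i.d. if $\gamma$ is.*

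*c) For any $P_0,P_1$, let model $A$ have classes $(P_0,Q_{1-t})$ and count law $\gamma_A$. Let model $B$ have classes $(P_0,P_1)$ and count law $\gamma_B$. If some $\rho\ge2M/k$ satisfies*

$$\Big(\frac M{k\rho}\Big)^d\max_{|p|=\rho}\|Q_p\|^k\le\frac1n,\tag{4}$$

*then the two laws of the training set are within total variation distance $1/4$.*

In case c), no procedure can succeed with probability $2/3$ in both models if their sets of acceptable answers are disjoint.

*Proof.* Take $\nu=\nu_+-\nu_-$ from Lemma 2 with $V(\lambda)=\Omega(8\lambda)$. Let $b_\lambda=\mathrm{Bin}(k,\lambda/k)$ and $\sigma_\pm=\int b_\lambda\,d\nu_\pm$. Since $\lambda\ge4\ell$ and $t\le1/2$, we have $\sigma_+^t(0)\le e^{-2\ell}e^\ell\le1/2$. Therefore

$$\kappa:=\frac{\delta}{1-\sigma_+^t(0)+\sigma_-(0)}\in(0,2\delta],\qquad\kappa e^\ell\le\tfrac12.$$

Let $\Gamma_A$ and $\Gamma_B$ be the measures $\gamma+\kappa\sigma_-$ and $\gamma^t+\kappa\sigma_+^t$, respectively, with their atoms at zero removed. Using $b_\lambda^t=b_{(1-t)\lambda}$ and the definition of $\kappa$,

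$$\Gamma_B-\Gamma_A^t=\kappa\Big(\int b_{(1-t)\lambda}\,d\nu-b_0\Big).\tag{5}$$

The right side has zero mass and zero first moment. Hence $\Gamma_A$ and $\Gamma_B$ have a common mass $Z\in[1,2]$. The laws $\gamma_A=\Gamma_A/Z$ and $\gamma_B=\Gamma_B/Z$ satisfy a). They are mixtures of zero-truncated binomials whenever $\gamma$ is.

Monotonicity and $J(\Omega)<\infty$ imply $\Omega(x)\le x+C$. Under $b_\lambda$,

$$\mathbb E[e^N;N>8\lambda]\le e^{-8\lambda}\,\mathbb Ee^{2N}\le e^{(e^2-9)\lambda}\le1.$$

Thus $\mathbb E_{b_\lambda}e^{\Omega(N)}\le e^{V(\lambda)}+e^C$, and deleting witnesses can only decrease this expectation. The terms containing $\kappa$ therefore contribute at most $C_\Omega\delta e^\ell$ to either tail moment. Taking $c_\Omega$ small proves b).

Consider the linear map from count measures to bag measures, with classes $(P_0,P_1)$. It sends $b_\lambda$ to $Q_{\lambda/k}^{\otimes k}$. It sends $\gamma_A^t$ and $\gamma_B$ to the positive-bag laws of $A$ and $B$. By (5), these laws differ by

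$$\frac\kappa Z\Big(\int Q_{(1-t)\lambda/k}^{\otimes k}\,d\nu-Q_0^{\otimes k}\Big).$$

Expand $Q_p^{\otimes k}$ in powers of $p$. The terms of degree at most $d$ cancel. By Cauchy's formula, the coefficient of $p^j$ has norm at most $\rho^{-j}\max_{|p|=\rho}\|Q_p\|^k$. Also,

$$\sum_{j>d}\Big(\frac M{k\rho}\Big)^j\le\Big(\frac M{k\rho}\Big)^d.$$

By (4), the difference has norm at most $1/(2n)$. Negative bags have the same law in both models, so c) follows. ∎

To control the mean we use $\Omega(x)=\log(1+x)$, and we write $c_0$ for its constant $c_\Omega$. For $2\le\mu\le k$ we use two base laws:

- $\gamma_1$ is uniform on $\{m,m+1\}$, where $m=\lfloor\mu/2\rfloor\ge\mu/4$.
- $\gamma_2$ is $\mathrm{Bin}(k,p)$ conditioned to be positive, where $p=\mu/(4k)$.

Conditioning on the position of the first witness shows that $\gamma_2$ is stochastically dominated by $1+\mathrm{Bin}(k,p)$. Both base laws thus have mean in $[\mu/4,3\mu/4]$. Lemma 3 then produces models with $\mathbb EN\le\mu$ and $w_A\ge\mu/(8k)$.

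For $t\le1/2$, their generating functions satisfy

$$G_1(t)\le\tfrac34t^m,\qquad G_2(t)\le te^{-\mu/32}.\tag{6}$$

The first bound is immediate. For the second, let $\alpha=e^{-\mu/16}$. For $0\le u\le1/2$ we have $G_2'(u)/G_2'(u+\frac12)\le(1-p/2)^{k-1}\le\alpha$. Integrating gives $G_2(\frac12)\le\alpha/(1+\alpha)\le\sqrt\alpha/2$, and convexity gives $G_2(t)\le2tG_2(\frac12)$.

### 5.3 Proofs of Theorems 1 and 2

**Upper bound in Theorem 1.** Let $\hat F$ be the empirical mean of the product in (1). Given the labels, the $u_i$ are independent, with $|u_i|\le1$, mean $y_i\Delta$ and variance at most $1/2$. Hence $\mathbb E[(1-su_i)^2\mid y]\le1+s^2/2$ for $s\in[0,1]$. The derivative of the product therefore has $L^2$ norm at most $ke^{ks^2/4}$. Since $\hat F(0)=F(0)$, integration gives

$$\mathbb E\sup_{[0,\theta]}|\hat F-F|\le ke^{k\theta^2/4}/\sqrt n\qquad(\theta\le1).$$

By (3), $G(\epsilon/4)\ge e^{-2L}$ throughout the class when $\epsilon\le1/4$. Set

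$$\theta=\min\{1,(L/k)^{1/3}\},\qquad\xi=e^{-4\pi L/(\theta\Delta_0)},\qquad n=\lceil Ck^2e^{k\theta^2/2}\xi^{-2}\rceil.$$

Choose any pair $(\tilde\gamma,\tilde\Delta)$ allowed by the class with $|\tilde F-\hat F|\le\xi/2$ on $[0,\theta]$, and output

$$\hat w=-\hat F_1/(k\tilde\Delta).$$

With probability at least $5/6$ the true pair is feasible. In that case Lemma 1a gives $G(t)\le2e^{-4L}<G(\epsilon/4)$ for the model with the smaller separation. Thus the ratio of the smaller separation to the larger exceeds $1-\epsilon/4$.

The statistic $-\hat F_1$ has mean $kw\Delta\ge\Delta_0$ and variance at most $k^2/n$. Since $\xi\le\epsilon$, its relative error is at most $\epsilon/4$ with probability at least $5/6$. Together the two events give $|\hat w-w|\le\epsilon w$. Finally, $\log n=O(L+k^{1/3}L^{2/3})$.

**Lower bound in Theorem 1.** Take $\mathcal X=\{0,1\}$, $\phi(x)=x$, $P_0=\mathrm{Ber}(a)$ and $P_1=\mathrm{Ber}(1-a)$, where $a=(1-\Delta_0)/4$. Let $t=34\epsilon$. For small $\epsilon_0$ we have $t\le a$, so both models have separation at least $\Delta_0$.

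Summing the inequality $|Q_p(x)|\le(|Q_p(x)|^2+P_0(x)^2)/(2P_0(x))$ over $x$ gives $\|Q_p\|\le1+|p|^2/a$. Put $c_1=(a/(64\cdot144^2))^{1/3}$ and suppose that

$$\ell\le d=\lfloor c_1(k\ell^2)^{1/3}\rfloor.\tag{7}$$

Then $M\le144d^3/\ell^2\le k$. With $\rho=8M/k$, the left side of (4) is at most $8^{-d}e^{64M^2/(ak)}\le e^{-d}$. Thus (4) holds for $n\le e^d$.

Use the base law $\gamma_1$ in part a) and $\gamma_2$ in part b). For small $\epsilon_0$, (6) gives $\delta\le e^{-L/32}$, and $\ell=L/64$ satisfies $\ell\ge1$ and $\delta e^\ell\le c_0$. Two witness rates with ratio at most $1-2\epsilon$ have disjoint sets of acceptable estimates.

If (7) holds, Lemma 3 gives $\log n^*\ge d\ge c(L+k^{1/3}L^{2/3})$.

Otherwise $k^{1/3}L^{2/3}=O(L)$, and a simpler pair suffices. Take $\gamma_A=\gamma$, and let $\gamma_B$ be $\gamma^t$ conditioned to be positive. With the same class distributions as before, the positive-bag laws are within total variation distance $\delta$. By (6), $\delta\le e^{-1/16}t$, so

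$$\frac{w_B}{w_A}=\frac{1-t}{1-\delta}\le1-\frac t{17}=1-2\epsilon.$$

Hence $n^*\ge1/(4\delta)$ and $\log n^*\ge cL$. ∎

**Proof of Theorem 2.** Choose $m$ with $e^{\Omega(m)}\ge2K$. By Markov's inequality, every model in the class has $G(\epsilon/4)\ge g_0:=\frac12(\epsilon/4)^m$. The estimator above, with a constant $L$, therefore gives $n^*\le\exp(O(k^{1/3}))$.

Suppose $J(\Omega)<\infty$, and use $\gamma_2$ with $\mu=2$. It is dominated by $1+\mathrm{Bin}(k,1/(2k))$, and $\Omega(x)\le x+C$. Thus $\mathbb E_{\gamma_2}e^{\Omega(N)}+\frac12\le K_0(\Omega)$ uniformly in $k$. Apply Lemma 3 with this $\Omega$, with $\ell=1$ and $t=34\epsilon$, and with $d$ and the class distributions as in (7). For small $\epsilon_0$ and large $k$ its hypotheses hold, giving $n^*\ge e^d$. This proves b).

For a) we use the theorem of Izumi–Kawata and Carleson [15, Theorem 1.4]. Let $W:\mathbb R\to(0,1]$ be even and continuous, decay faster than every power, and have $\log(1/W(e^u))$ convex. If

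$$\int_0^\infty\frac{\log(1/W(x))}{1+x^2}\,dx=\infty,$$

then every continuous $f$ with $fW\to0$ at infinity can be approximated by polynomials in the norm $\|fW\|_\infty$.

When $J(\Omega)=\infty$, this applies to $W(x)=e^{-\Omega(x^2)}$. The decay condition holds because the slope of the convex function $\Omega(e^u)$ must be unbounded, since otherwise $J(\Omega)<\infty$. Approximate $\max\{0,1-|x|\}$, take the even part of the polynomial, and substitute $x=\sqrt i$. This yields a polynomial $U$, independent of $k$, with

$$|U(i)-\mathbf 1\{i=0\}|\le\frac{g_0}{4K}\,e^{\Omega(i)}\qquad(i=0,1,2,\dots).$$

Let $d=\deg U$. Each $\hat F_j$ is an average of variables bounded by $k^j$. So $O(k^{2d})$ bags estimate $F_0,\dots,F_d$ to any fixed accuracy with probability at least $5/6$. Fit $(\tilde\gamma,\tilde\Delta)$ in the class to these estimates. For a sufficiently fine fixed accuracy, Lemma 1b gives $G(t)<g_0$, hence $t<\epsilon/4$. The estimator $\hat w=-\hat F_1/(k\tilde\Delta)$ then succeeds as before. ∎

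### 5.4 Lower Bounds in Theorem 3

Write

$$\bar w=\frac\mu k,\qquad\Lambda=\Big(\frac{\log^2n}{k\mu}\Big)^{1/3}+\frac{\log n}k.$$

Suppose that $t,\ell,d$ and one of the two base laws satisfy the hypotheses of Lemma 3. The resulting rates $w_A,w_B$ do not depend on the class distributions, so we may choose those afterwards. On $\mathcal X=\{0,1\}$ with $\phi(x)=x$, take

$$P_1=\mathrm{Ber}(h),\qquad P_0=\mathrm{Ber}(a),\qquad h=\frac\ell{800d}\,n^{-1/d},\qquad a=\frac{w_Bh}{1-w_A}\le\frac h3.$$

Then $\|Q_p\|\le1+2|p|h$. The radius $\rho=d/(2kh)$ is at least $2M/k$, and the left side of (4) is at most $(288e\,dh/\ell)^d\le1/n$.

In both models, the point $1$ has test probability $q=a+w_B(h-a)=(2-w_A-w_B)a$. By (2), labeling it positive changes the error by $-tw_Aa$ in model $A$ and by $+tw_Aa$ in model $B$. At the point $0$, the posterior probability of the positive class is at most $1/4$ in both models.

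The Bayes rules are therefore the threshold sets $\{1\}$ and $\emptyset$. Every classifier has regret at least $tw_Aa$ in one of the models. Since $w_A\ge\bar w/8$, Lemma 3c gives

$$r^*\ge c\,t\,\bar w^2\,\frac\ell d\,n^{-1/d}.\tag{8}$$

**Part a).** Use $\gamma_2$ with

$$t=c_0/e,\qquad\ell=\lceil\mu/144\rceil,\qquad d=\min\big\{\lfloor\sqrt{k\ell}/12\rfloor,\ \max\{\ell,\lceil\log n\rceil\}\big\}.$$

The assumptions on $k$ and $\mu$ give $\ell\le k/144$. Hence $\ell\le d$ and $M\le k$, and (6) gives $\delta e^\ell\le c_0$. For $\log n\le\sqrt{k\mu}$ we have $n^{-1/d}\ge c$ and $\ell/d\ge c\min\{1,\mu/\log n\}$. Now (8) is the claimed bound, and both models lie in $\mathcal I(k,\mu)$.

**Part b).** Use $\gamma_1$ with

$$\ell=\min\Big\{\Big\lfloor\frac k{144}\Big\rfloor,\ \Big\lceil\mu+\Big(\frac{\mu^2\log^2n}k\Big)^{1/3}\Big\rceil\Big\},\qquad d=\lfloor\sqrt{k\ell}/12\rfloor,\qquad t=c_0e^{-4\ell/\mu}.$$

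Again $\ell\le d$, $M\le k$ and $\delta e^\ell\le c_0$. Moreover,

$$\ell/d\ge c\sqrt{\bar w},\qquad\ell/\mu\le2+\Lambda,\qquad(\log n)/d\le C\Lambda.$$

Thus (8) gives $r^*\ge c\bar w^{5/2}e^{-C\Lambda}$, as required. ∎

*Remark.* The low-noise condition $M_\beta$ of [1] bounds by $Cx^\beta$ the probability that the posterior is at a nonzero distance at most $x$ from $1/2$. In part a), the point $1$ has mass at most $3\bar wh$, and its posterior is at distance at least $tw_A/4\ge c\bar w$ from $1/2$. For $\beta\ge1$, replace $h$ by $\min\{h,\bar w^{\beta-1}\}$. Condition (4) still holds, and both test distributions satisfy $M_\beta$ with a constant depending only on $\beta$. The regret is still at least $c\bar w^2\min\{\bar w^{\beta-1},\mu/\log n\}$.

### 5.5 Upper Bounds in Theorem 3

**The rule.** Consider the events that at most $j$ scores of a bag fall in an interval $I$. As $I$ and $j$ vary, they cut out at most $(k+1)(nk+1)^2$ subsets of any $n$ bags. By the Vapnik–Chervonenkis inequality and $n\ge k^5$, with probability at least $2/3$ all their empirical frequencies, for both bag labels, are accurate to

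$$\zeta=C\sqrt{(\log n)/n}.$$

We work on this event. Select any model in $\mathcal A(k,\mu)$ that matches all these frequencies within $\zeta$, and output its best threshold set $\tilde H$. Tildes refer to the selected model.

**The disagreement set as a score.** Let $H$ be the true best threshold set. The symmetric difference $S$ of $H$ and $\tilde H$ corresponds to an interval of scores. Put

$$a=P_0(S),\qquad q=Q(S),\qquad g=q-2(1-w)a,\qquad\Delta=P_1(S)-a.$$

Then $w\Delta=q-a$. The distribution functions of the number of instances in $S$ differ by at most $2\zeta$ between the two models. Hence $|a-\tilde a|\le2\zeta$, $|q-\tilde q|\le2\zeta$ and $|w\Delta-\tilde w\tilde\Delta|\le4\zeta$.

The sets $H$ and $\tilde H$ are nested, and each is optimal in its own model. By (2), the regret $r$ equals $|g|$, and $g\tilde g\le0$. Therefore

$$r\le|g-\tilde g|\le2|w-\tilde w|\,a+6\zeta.$$

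If $a\le20\zeta$, then $r\le16\zeta$. Assume from now on that $a>20\zeta$.

One of $g,\tilde g$ is nonnegative. Since $w\Delta=g+(1-2w)a$, and likewise for the selected model, both $w\Delta$ and $\tilde w\tilde\Delta$ are at least $a/2-5\zeta\ge a/4$. Thus $\mathbf 1_S$ is a score with positive separation in both models. Set

$$D=\max\{\Delta,\tilde\Delta\},\qquad t=1-\min\{\Delta,\tilde\Delta\}/D.$$

We have $a\le4\bar wD$ and $|w-\tilde w|D\le\bar w\,tD+4\zeta$. It follows that

$$r\le8\bar w^2\,tD+14\zeta.\tag{9}$$

Let $Y$ be the number of instances of a positive bag in $S$. The function (1) for the score $\mathbf 1_S$ equals

$$F(s)=\mathbb E\big[(1+sa)^{k-Y}(1+sa-s)^Y\big].$$

For $s\in[0,1]$, the integrand is monotone in $Y$ and lies in $[0,e^{ka}]$. Its derivative in $a$ lies in $[0,ke^{ka}]$. Since $a,\tilde a\le5\bar w$, we obtain $|F-\tilde F|\le2(k+1)\zeta e^{5\mu}$ on $[0,1]$. As $k\le n^{1/5}$, there is an absolute constant $C_1$ such that

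$$\sup_{[0,1]}|F-\tilde F|\le n^{-1/4}\qquad\text{whenever }\log n\ge C_1\mu.\tag{10}$$

**Part a).** If $\log n\ge C_1\mu$, then (3), (10) and Lemma 1a give $t^\mu\le2n^{-D/(4\pi)}$. Hence

$$tD\le2D\exp\Big(-\frac{D\log n}{4\pi\mu}\Big)\le\frac{10\mu}{\log n}.$$

If $\log n<C_1\mu$, use $tD\le1$. Finally, $\bar w^2\ge n^{-2/5}$ implies $\zeta\le C\bar w^2/\log n$. Substituting in (9) proves a).

**Part b).** Predicting negative everywhere shows that $r^*\le\bar w\le1/4$. This suffices when $\log n<C_1\mu$, because $\Lambda$ is then bounded. Otherwise we use (10) and two known facts.

1. For $0<\tau\le1/4$, some polynomial $U$ of degree at most $\min\{k,C\sqrt{k\log(1/\tau)}\}$ satisfies $|U(i)-\mathbf 1\{i=0\}|\le\tau$ for $i=0,\dots,k$. This is the symmetrized form of the small-error approximation of OR [16].
2. If a polynomial of degree at most $k$ is bounded by $\xi$ on $[0,1]$, its coefficient of $s^j$ has absolute value at most $\xi\,2^jT_k^{(j)}(1)/j!\le\xi(2k)^{2j}/(2j)!$. This is V. Markov's inequality [17].

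If $t=0$, then (9) gives $r\le14\zeta$. For $t>0$, take $\tau=t^\mu/4$ and the degree bound

$$d=\min\{k,\lceil C\sqrt{k\mu\log(e/t)}\rceil\}\ge\sqrt{k\mu}\ge\mu.$$

The coefficients $a_j$ of $U$ in Lemma 1b are finite differences at $0$, so $|a_j|\le2^{j+1}$. By the second fact, for $j\le d$,

$$|F_j-\tilde F_j|\le n^{-1/4}(ek/d)^{2d}\le n^{-1/4}(e^2/\bar w)^d.$$

Lemma 1b with $\omega=1$, together with (3), gives

$$\frac{t^\mu}2\le4n^{-1/4}\Big(\frac{2e^2}{\bar wD}\Big)^d.$$

Put $v=\log\big(16e^2/(\bar w\,tD)\big)$. Since $\mu\le d$ and $\log(e/t)\le v$,

$$\tfrac14\log n\le dv\le Cv\min\{k,\sqrt{k\mu v}\}.$$

Thus $v\ge c\Lambda$, which means $\bar w\,tD\le Ce^{-c\Lambda}$. Also $\zeta\le Ce^{-c\Lambda}$, because $\Lambda\le C\log n$. In all cases we conclude that $r^*\le\min\{\bar w,Ce^{-c\Lambda}\}$, which proves b). ∎

## 6 Conclusion

For conditionally independent instances, the multiple instance constraint determines the witness rate whenever the classes differ, and with it the best threshold. Extracting this information from large bags is expensive. Part of the gap to the best threshold, whose reduction was proposed in [1], is unavoidable in the worst case, even with a perfect ranking. For a well-separated score, Theorem 2 identifies exactly which regular tail constraints make the witness rate learnable from polynomially many bags.

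The results concern worst-case sample size. We have not optimized constants or studied running time, and we make no claim about how much of the gap is unavoidable on particular benchmarks. Leading constants in the exponents, and dependence between instances given their labels, remain open.
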